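# A Short Convergence Proof for Two-timescale Simulated Annealing with Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give short, self-contained proofs of the two convergence theorems of Abdulla and Bhatnagar for actor-critic Simulated Annealing with Multiplicative Weights (SAMW). The setting is theirs: states and actions are finite, every state-action pair is simulated at each step, and the stepsize conditions are implied by theirs. There are two arguments: *a)* For a finite horizon, one backward induction handles the actor and the critic together, and no separation of timescales is needed. *b)* For discounted reward, with the actor slower than the critic, the normalization of the policy forces a time average of the value estimates to solve the Bellman equation in the limit. In both cases the critic converges w.p. 1 to the optimal Q-values and suboptimal actions lose all their probability. Optimal actions need not be unique. Neither argument uses a regret bound, relative entropy or a two-timescale limit theorem.**

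**Keywords**

Markov decision processes, actor-critic algorithms, multiplicative weights, natural policy gradient, almost sure convergence.

## I. Introduction

A Markov decision process (MDP) with unknown transition probabilities can often still be simulated. Actor-critic algorithms use the simulator to imitate policy iteration. A 'critic' estimates the values of the current policy, while an 'actor' shifts that policy towards actions with higher estimates. The difficulty in proving convergence is that each recursion moves the target of the other.

In the algorithms SAMW-F (finite horizon) and SAMW-D (discounted reward) of Abdulla and Bhatnagar [1], the actor applies the multiplicative rule of [2] in each state. This update is also known as tabular natural policy gradient. Theorems 1 and 2 of [1] state that a rescaled average of the value estimates converges w.p. 1 to the optimal value. We prove both theorems, and obtain them from the stronger fact that the estimates converge without averaging. Beyond elementary analysis, we use only the Bellman equations and the convergence of $L^2$-bounded martingales.

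### A. Comparison with earlier proofs

The analysis outlined in [1] has four parts. A two-timescale argument, deferred to other papers, shows that the critic tracks the current policy. A regret inequality is taken from [2]. A relative-entropy argument, also built on [2], gives a limiting policy. Finally, that policy is shown to be optimal.

Later analyses of the same actor commonly combine a regret or mirror-descent inequality with the performance difference lemma [3], and add control of the critic's error when there is a critic [4], [5]. The proof in [6], for exact Q-values, uses monotone policy improvement and smoothed Bellman operators instead. These works give finite-time bounds, which we do not seek. The present proof saves the following steps:

- The critic is never compared with the true values of the current policy. For SAMW-F it is compared directly with the optimal values. For SAMW-D we need only that its one-step residual vanishes.
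- The regret inequality and the performance difference lemma are not needed. For SAMW-F we take the ratio of two action probabilities. For SAMW-D we use the fact that the largest of $k$ probabilities summing to one lies in $[1/k,1]$.
- No limiting policy is constructed, and no monotone improvement is proved.

Several ingredients are known. Lemma 1 is a simple case of a standard tool for Q-learning [7], [8], and we include its proof. That multiplicative updates average past Q-values is central to [6], [9] and [10]. Dividing a log-probability by elapsed time is a classical device for replicator dynamics [11], [12].

The results closest to our Lemma 3 are those of [13], which identifies the exact continuous-time actor with a path of entropy-regularized optimal policies and finds its exponential rate. A deterministic, one-sided form of the residual recursion in Lemma 2 appears in [14, Lemma 3.1]. For finite horizons, backward induction is used in [15] to train the stages one after another, and a condition that the actor be greedy in the limit is used in [16, App. A.6]. Our contribution is the short route from these ideas to the theorems of [1].

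Section II fixes the framework, the stepsizes and the statement to be proved. Section III treats SAMW-F, and Section IV treats SAMW-D. Section V lists some future directions.

## II. Framework and Description of SAMW

All state and action sets are finite. We write $U_x$ for the actions feasible in state $x$, $K(x,a)$ for the reward and $p(x,a,y)$ for the transition probabilities. Rewards may be arbitrary real numbers, so the scaling in [1, Assumption 1] is not required.

For a function $V$ of states, a function $Q$ of state-action pairs and a randomized policy $\phi$, put

$$
(PV)(x,a)=\sum_y p(x,a,y)V(y),\qquad
(\phi Q)(x)=\sum_a\phi(x,a)Q(x,a),\qquad
(MQ)(x)=\max_a Q(x,a).
$$

Each of these maps is 1-Lipschitz in the maximum norm $\|\cdot\|$. For a finite horizon $T$, all objects also carry a stage index $l$, and $K_T$ is the terminal reward.

We use the following facts from dynamic programming [17]. The optimal values for a finite horizon satisfy

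$$
V_T^*=K_T,\qquad Q_l^*=K_l+P_lV_{l+1}^*,\qquad V_l^*=MQ_l^*\qquad(0\le l<T). \tag{1}
$$

For a discount factor $\gamma\in(0,1)$, called $\alpha$ in [1], they satisfy

$$
Q^*=K+\gamma PV^*,\qquad V^*=MQ^*. \tag{2}
$$

The exact value $\bar V(\cdot,\phi)$ of a policy $\phi$ satisfies the same equations with $\phi$ in place of $M$. An action is *optimal* at $x$ if $Q^*(x,a)=V^*(x)$, and *suboptimal* otherwise. A policy $\phi^*$ that uses only optimal actions has $\bar V(\cdot,\phi^*)=V^*$.

### A. The SAMW actor

Both algorithms start from the uniform policy $\phi^1$ and a zero critic table. Fix an integer $L\ge1$. In round $i\ge1$, the critic makes $L$ steps with stepsize $\alpha_i>0$ under the policy $\phi^i$, taking its table from $Q^{iL}$ to $Q^{(i+1)L}$. The actor then sets

$$
\phi^{i+1}(x,a)\ \propto\ \phi^i(x,a)\,\beta_i^{\,Q^{(i+1)L}(x,a)},\qquad \beta_i>1 .
$$

We put both recursions on the critic's clock. For $n=iL+m$ with $0\le m<L$, let $\psi^n=\phi^i$ and $c_n=\alpha_i$. Let $b_n=\ln\beta_i$ if $m=L-1$, and $b_n=0$ otherwise. The actor is then exactly

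$$
\psi^{n+1}(x,a)=\frac{\psi^n(x,a)\,e^{b_nQ^{n+1}(x,a)}}{Z^n(x)},\qquad
Z^n(x)=\sum_a\psi^n(x,a)\,e^{b_nQ^{n+1}(x,a)}, \tag{3}
$$

for $n\ge L$. We write $V^n=\psi^nQ^n$ for the current value estimate.

### B. Two-timescale stepsizes

The stepsizes are deterministic. We use the conditions

$$
\sum_i\alpha_i=\infty,\qquad \sum_i\alpha_i^2<\infty,\qquad \beta_i\to1,\qquad i\ln\beta_i\to\infty, \tag{4}
$$

and, for SAMW-D only,

$$
\ln\beta_i=o(\alpha_i). \tag{5}
$$

All of these follow from [1, Section II-B]. For the last condition in (4), note that $\ln\beta\ge(\beta-1)/\beta$. On the critic's clock, (4) gives $\sum c_n=\sum b_n=\infty$ and $\sum c_n^2<\infty$, while (5) gives $b_n=o(c_n)$.

The theorems of [1] assert that w.p. 1, for every state (and stage),

$$
\frac{\beta_i-1}{\ln\beta_i}\,\frac1i\sum_{j=1}^iV(x,\phi^j)+\frac{\ln|U_x|}{i\ln\beta_i}\ \longrightarrow\ V^*(x). \tag{6}
$$

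Here $V(x,\phi^j)$ is the estimated reward under $\phi^j$. We take the estimate that the algorithm produces, $V(\cdot,\phi^j)=\phi^jQ^{(j+1)L}$. Remark 1 covers exact values and simulated returns as well.

Under (4), the first factor in (6) tends to $1$ and the last term tends to $0$. It is therefore enough to prove that w.p. 1

$$
Q^n\to Q^*\qquad\text{and}\qquad \psi^n(x,a)\to0\ \text{ whenever $a$ is suboptimal at $x$}. \tag{7}
$$

Indeed, (7) gives $V(x,\phi^j)\to V^*(x)$, and the averages of a convergent sequence have the same limit.

## III. Algorithm SAMW-F

At step $n$, for each stage $l<T$ and each pair $(x,a)$, the critic draws a fresh state $\eta\sim p_l(x,a,\cdot)$ and an action $\xi\sim\psi^n_{l+1}(\eta,\cdot)$. It sets

$$
Q_l^{n+1}(x,a)=(1-c_n)Q_l^n(x,a)+c_n\big(K_l(x,a)+Q_{l+1}^n(\eta,\xi)\big).
$$

No action is taken at the terminal stage, where $Q_T^n=V_T^n=K_T$. (The zero terminal table in the listing of [1] is the case $K_T=0$.)

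For all but finitely many $n$ we have $c_n\le1$, and then

$$
\|Q_l^{n+1}\|\le\max\{\|Q_l^n\|,\ \|K_l\|+\|Q_{l+1}^n\|\}.
$$

Working down from $l=T$, all tables are bounded by a deterministic constant.

Let $\mathcal F_n$ be the history before step $n$. Call a sequence $w^n$ a *noise* if it is bounded by a deterministic constant, $w^n$ is $\mathcal F_{n+1}$-measurable, and $E[w^n\mid\mathcal F_n]=0$. The conditional mean of $Q^n_{l+1}(\eta,\xi)$ is $(P_lV^n_{l+1})(x,a)$, so

$$
Q_l^{n+1}=(1-c_n)Q_l^n+c_n\big(K_l+P_lV_{l+1}^n+w_l^n\big) \tag{8}
$$

for a noise $w_l^n$. A reward that depends on the next state is also covered, here and in Section IV: its mean is $K$, and its deviation joins the noise.

### A. Convergence Analysis

**Lemma 1:** Let $c_n>0$ be deterministic, with $\sum c_n=\infty$ and $\sum c_n^2<\infty$. Suppose that random vectors in $\mathbb R^d$ satisfy

$$
z^{n+1}=(1-c_n)z^n+c_n(u^n+w^n),
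$$

where $w^n$ is a noise and $\|u^n\|\le\rho\|z^n\|+o(1)$ w.p. 1, for a constant $\rho\in[0,1)$. Then $z^n\to0$ w.p. 1.

*Proof:* The partial sums of $\sum c_kw^k$ form an $L^2$-bounded martingale, and so converge w.p. 1. Hence the tails $t^n=\sum_{k\ge n}c_kw^k$ tend to $0$. The rest of the argument is pathwise. The vectors $y^n=z^n+t^n$ satisfy

$$
y^{n+1}=(1-c_n)y^n+c_n(u^n+t^n),\qquad \|u^n+t^n\|\le\rho\|y^n\|+o(1).
$$

Fix $\epsilon>0$. For large $n$ we have $c_n\le 1$, and the $o(1)$ term is at most $(1-\rho)\epsilon$. Then

$$
\|y^{n+1}\|-\epsilon\le\big(1-(1-\rho)c_n\big)\big(\|y^n\|-\epsilon\big).
$$

The factors $1-(1-\rho)c_n$ are nonnegative, and their product tends to $0$ because $\sum c_n=\infty$. Thus $\limsup\|y^n\|\le\epsilon$ for every $\epsilon$, and $z^n=y^n-t^n\to0$. □

**Theorem 1:** Under (4), SAMW-F satisfies (7), and hence (6), w.p. 1 at every stage $l<T$ and every state.

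*Proof:* We show by backward induction that $V_l^n\to V_l^*$ w.p. 1, obtaining (7) along the way. The case $l=T$ holds by definition. Assume the claim for $l+1$.

By (1) and (8), Lemma 1 applies to $z^n=Q_l^n-Q_l^*$, with $u^n=P_l(V_{l+1}^n-V_{l+1}^*)\to0$ and $\rho=0$. Hence $Q_l^n\to Q_l^*$.

Let $a$ be suboptimal and $a^*$ optimal at $(l,x)$. By (3),

$$
\ln\psi_l^n(x,a)\le\ln\frac{\psi_l^n(x,a)}{\psi_l^n(x,a^*)}
=\sum_{k=L}^{n-1}b_k\big[Q_l^{k+1}(x,a)-Q_l^{k+1}(x,a^*)\big]\to-\infty,
$$

since the bracket has a negative limit and $\sum b_k=\infty$. This proves (7) at stage $l$, and therefore $V_l^n=\psi_l^nQ_l^n\to V_l^*$. □

## IV. Algorithm SAMW-D

For each pair $(x,a)$, the critic now draws $\eta\sim p(x,a,\cdot)$ and $\xi\sim\psi^n(\eta,\cdot)$, and sets

$$
Q^{n+1}(x,a)=(1-c_n)Q^n(x,a)+c_n\big(K(x,a)+\gamma Q^n(\eta,\xi)\big).
$$

Once $c_n\le1$, we have $\|Q^{n+1}\|\le\max\{\|Q^n\|,\|K\|/(1-\gamma)\}$. The tables are thus again bounded by a deterministic constant. Taking conditional means gives

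$$
Q^{n+1}-Q^n=c_n(R^n+w^n),\qquad R^n:=K+\gamma PV^n-Q^n, \tag{9}
$$

for a noise $w^n$. In particular $Q^{n+1}-Q^n\to0$. Substituting $e^{b_nQ^{n+1}}=1+b_nQ^{n+1}+O(b_n^2)$ in (3) now gives

$$
\psi^{n+1}-\psi^n=O(b_n),\qquad \ln Z^n=b_n\big(V^n+o(1)\big). \tag{10}
$$

There is no last stage from which to start an induction. The next two lemmas take its place.

**Lemma 2:** Under (4) and (5), the residual $R^n$ tends to $0$ w.p. 1.

*Proof:* By (9), (10) and $b_n=o(c_n)$,

$$
V^{n+1}-V^n=\psi^n(Q^{n+1}-Q^n)+(\psi^{n+1}-\psi^n)Q^{n+1}=c_n\big[\psi^n(R^n+w^n)+o(1)\big].
$$

Since $R^{n+1}-R^n=\gamma P(V^{n+1}-V^n)-(Q^{n+1}-Q^n)$, we obtain

$$
R^{n+1}=(1-c_n)R^n+c_n\big[\gamma P\psi^nR^n+o(1)+(\gamma P\psi^nw^n-w^n)\big].
$$

The term $\gamma P\psi^nw^n-w^n$ is a noise, because $\psi^n$ is $\mathcal F_n$-measurable. Apply Lemma 1 with $\rho=\gamma$. □

**Lemma 3:** Let $B_n=\sum_{k=L}^{n-1}b_k$. Under (4) and (5), w.p. 1, for every pair $(x,a)$,

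$$
\frac{\ln\psi^n(x,a)}{B_n}\to Q^*(x,a)-V^*(x).
$$

*Proof:* By Lemma 2, $Q^{k+1}=Q^k+o(1)=K+\gamma PV^k+o(1)$. Taking logarithms in (3) and using (10),

$$
\ln\psi^{k+1}(x,a)-\ln\psi^k(x,a)=b_k\big[(K+\gamma PV^k)(x,a)-V^k(x)+o(1)\big].
$$

Sum over $L\le k<n$ and divide by $B_n$. Since $B_n\to\infty$, the initial term and the weighted average of the errors both vanish. In terms of the time average $W^n=B_n^{-1}\sum_{k=L}^{n-1}b_kV^k$, this gives

$$
\frac{\ln\psi^n(x,a)}{B_n}=(K+\gamma PW^n)(x,a)-W^n(x)+o(1). \tag{11}
$$

Now maximize over $a$. The left side becomes $o(1)$, because $1/|U_x|\le\max_a\psi^n(x,a)\le1$. Hence

$$
W^n=M(K+\gamma PW^n)+o(1).
$$

Subtracting the Bellman equation (2) gives $\|W^n-V^*\|\le\gamma\|W^n-V^*\|+o(1)$, so $W^n\to V^*$. Substituting this limit in (11) proves the lemma. □

**Theorem 2:** Under (4) and (5), SAMW-D satisfies (7), and hence (6), w.p. 1 at every state.

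*Proof:* For a suboptimal action the limit in Lemma 3 is negative, so $\psi^n(x,a)\to0$. Consequently $\psi^nQ^*\to V^*$. By (2) and the definition of $R^n$,

$$
Q^n-Q^*=\gamma P\psi^n(Q^n-Q^*)+\gamma P(\psi^nQ^*-V^*)-R^n.
$$

The last two terms tend to $0$. Thus $\|Q^n-Q^*\|\le\gamma\|Q^n-Q^*\|+o(1)$, and $Q^n\to Q^*$. □

The following remarks apply to both theorems.

*Remark 1 (other value estimates):* Statement (6) also holds when $V(x,\phi^j)$ is the exact value of $\phi^j$. For $\bar V=\bar V(\cdot,\phi)$ we have

$$
\bar V-V^*=\gamma\,\phi P(\bar V-V^*)+(\phi Q^*-V^*),
$$

so $\|\bar V-V^*\|\le\|\phi Q^*-V^*\|/(1-\gamma)$. For a finite horizon, the same identity taken stage by stage gives $\|\bar V_l-V_l^*\|\le\sum_{k=l}^{T-1}\|\phi_kQ_k^*-V_k^*\|$. In either case (7) implies $\bar V(\cdot,\phi^j)\to V^*$.

Statement (6) holds as well for bounded, conditionally unbiased simulated returns. Their errors form a noise, whose averages vanish by Lemma 1 with $c_j=1/j$ and $u^j=0$.

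*Remark 2 (policies):* If each state has one optimal action, then (7) says that $\phi^i\to\phi^*$ w.p. 1. With ties, it says that the distance from $\phi^i$ to the set of optimal policies tends to $0$. Convergence to a deterministic policy can then fail: for $T=1$, $K_T=0$ and two actions of equal reward, the policy stays uniform. Convergence to a single point of the optimal set in the presence of ties is an intermediate claim in [1, Lemma 2]. It is not part of either theorem, and we neither use nor prove it.

## V. Future Directions

Condition (5) enters only through Lemma 2, and Lemma 3 needs only the $b_n$-weighted averages of the residuals to vanish. This suggests applying the argument to other critics, including single-timescale ones. It would also be useful to find an equally short proof when the samples come from one trajectory, where exploration must be controlled.

## References

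[1] M. S. Abdulla and S. Bhatnagar, "Solving MDPs using Two-timescale Simulated Annealing with Multiplicative Weights," in *Proceedings of the American Control Conference*, 2007.

[2] H. S. Chang, M. C. Fu, and S. I. Marcus, "An Asymptotically Efficient Algorithm for Finite Horizon Stochastic Dynamic Programming Problems," in *Proceedings of the 42nd IEEE Conference on Decision and Control*, 2003.

[3] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift," *Journal of Machine Learning Research*, vol. 22, 2021.

[4] S. Khodadadian, T. T. Doan, J. Romberg, and S. T. Maguluri, "Finite Sample Analysis of Two-Time-Scale Natural Actor-Critic Algorithm," arXiv:2101.10506, 2021.

[5] J. Liu, W. Li, and K. Wei, "On the Convergence of Policy Mirror Descent with Temporal Difference Evaluation," arXiv:2509.18822, 2025.

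[6] P. Nanda and Z. Chen, "Natural Policy Gradient as Doubly Smoothed Policy Iteration: A Bellman-Operator Framework," arXiv:2605.10671, 2026.

[7] T. Jaakkola, M. I. Jordan, and S. P. Singh, "On the Convergence of Stochastic Iterative Dynamic Programming Algorithms," *Neural Computation*, vol. 6, no. 6, pp. 1185–1201, 1994.

[8] D. Bertsekas and J. Tsitsiklis, *Neuro-Dynamic Programming*. Belmont, MA: Athena Scientific, 1996.

[9] M. G. Azar, V. Gómez, and H. J. Kappen, "Dynamic Policy Programming," *Journal of Machine Learning Research*, vol. 13, 2012.

[10] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist, "Leverage the Average: an Analysis of KL Regularization in Reinforcement Learning," in *Advances in Neural Information Processing Systems*, 2020.

[11] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

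[12] J. Hofbauer, S. Sorin, and Y. Viossat, "Time Average Replicator and Best-Reply Dynamics," *Mathematics of Operations Research*, vol. 34, no. 2, pp. 263–269, 2009.

[13] J. Müller and S. Cayci, "Optimal Rates of Convergence for Entropy Regularization in Discounted Markov Decision Processes," arXiv:2406.04163, 2024.

[14] Q. Chen, W. Li, Y. Sun, and K. Wei, "Fast Regularized Policy Mirror Descent with One-Step TD Updates," arXiv:2609.39837, 2026.

[15] S. Klein, S. Weissmann, and L. Döring, "Beyond Stationarity: Convergence Analysis of Stochastic Softmax Policy Gradient Methods," arXiv:2310.02671, 2023.

[16] Y. Oren *et al.*, "Towards Optimal Policy Improvement," arXiv:2610.01566, 2026.

[17] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley, 1994.
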